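# The Finite-Sample Price of a CVaR Constraint in Growth-Optimal Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Uziel and El-Yaniv gave a strategy for stationary and ergodic markets that asymptotically attains the best growth allowed by a daily limit on the conditional value at risk (CVaR), while keeping the time average of its conditional CVaR within that limit. They left finite-sample guarantees open. We determine the best such guarantee when the law of each day's returns is fixed by an observed state, which takes $S$ values and may react to the past in any way. We assume a fixed number of stocks with bounded, non-degenerate returns, a confidence level above $1/2$, and a limit small enough to bind. Once $S$ and $T/S$ exceed a constant, the larger of regret and cumulative excess CVaR over $T$ days has minimax order
$$\sqrt{\frac{ST}{\log\log\min\{S,T/S\}}}.$$
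The lower bound holds in stationary and ergodic markets. In contrast, a limit on an ordinary expected loss costs only $O(\sqrt T+S\log(T/S))$.

## 1 Introduction

An investor who works under a risk limit must learn which portfolios are good, and also how much of the limit they use. If she underestimates her risk she breaks the limit, and if she overestimates it she gives up growth. We show that for CVaR the second task can be polynomially harder than the first, and we find its exact order.

Without a risk limit, optimal growth can be learned in stationary and ergodic markets [1, 9]. Uziel and El-Yaniv [16, 17] added a CVaR limit to this theory. Their strategy, CANN, competes with the portfolio that is best on each day subject to the limit, and it is required to keep the time average of its own conditional CVaR within the limit. Their guarantee is asymptotic, and they close by asking for finite-sample guarantees under mild assumptions.

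The rates available so far concern other problems. With side information taking $S$ values and no constraint, Cover and Ordentlich [4] obtain regret $O(S\log T)$. With constraints on expectations and i.i.d. data, regret and violation of order $\sqrt T$ are attainable [12, 20]. Recently, Chen et al. [3] controlled CVaR on arbitrary sequences, and Yeh et al. [19] added regret guarantees against a fixed decision. Both works bound the CVaR of the *realized* losses, which can be computed from the data. The average of *conditional* CVaRs cannot be computed in this way. To our knowledge, no minimax rate was known for it in markets with many states.

We adopt the benchmark and the constraint of [16]. We assume that the law of each day's bounded returns depends only on an observed state with $S$ values. Nothing is assumed about how the states evolve. Let $J=\min\{S,T/S\}$ be large. We prove the following.

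- If the confidence level exceeds $1/2$ and the limit is small enough to bind, every strategy has regret or excess CVaR of order at least $\sqrt{ST/\log\log J}$ in some stationary and ergodic market (Theorem 1). With at least two stocks and $T\ge S\log^4S$, a bound of order $\sqrt{ST/\log S}$ holds even in Markov markets with no external signal (Theorem 2).
- If returns are non-degenerate, a strategy that knows $S$ and $T$ attains the order $\sqrt{ST/\log\log J}$. It needs neither stationarity nor mixing (Theorem 3).

For $S=\sqrt T$ the optimal order is therefore $T^{3/4}/\sqrt{\log\log T}$. A limit on an expected loss costs only $O(\sqrt T\log T)$ in the same markets (Proposition 4).

The reason is that CVaR has a kink as a function of the return law, so a good strategy implicitly estimates a non-smooth functional. For samples collected non-adaptively, such functionals are well understood through the work of Lepski, Nemirovski and Spokoiny [11], Cai and Low [2], Valiant and Valiant [18], and Jiao, Han and Weissman [10]. Polynomial approximation gains a logarithmic factor in sample size, and moment-matching priors show that this is optimal. We borrow both ideas.

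In a market, however, the number of visits to a state may depend on the returns already seen there. This feedback reduces the gain from a logarithm to an iterated logarithm, and no further. The new ingredients are a cascade of stopping rules that makes two moment-matched priors indistinguishable, and an estimator on nested windows that withstands every stopping rule.

## 2 Online Portfolio Selection with States

We use the game with short selling and leverage of [16], with zero interest. There are $n$ stocks. Their net returns on day $t$ form a vector $x_t\in[-B,B]^n$. Portfolios belong to $\mathcal B=\{b\in\mathbb R^n:\|b\|_1\le L\}$, where $LB<1$, and $b=0$ is cash. The daily loss is
$$\omega(b,x)=-\log(1+\langle b,x\rangle),\qquad |\omega|\le M:=-\log(1-LB).$$
Under a return law $P$, the growth of $b$ is $g_P(b)=-\mathbb E_P\,\omega(b,x)$.

On day $t$ the investor sees a state $s_t\in\{1,\dots,S\}$, chooses $b_t$, and then sees $x_t$. She may randomize.

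**Definition 1 ($S$-state market).** A process $(s_t,x_t)$ is an *$S$-state market* if there are laws $P_1,\dots,P_S$ such that, given $s_t$ and all earlier states and returns, $x_t$ has law $P_{s_t}$. It is *$\sigma$-non-degenerate* if $\mathbb E_{P_s}xx^\top\succeq\sigma^2I$ for every $s$.

The laws and the mechanism that produces the states are unknown. A state may be a quantized window of past prices or an external signal.

## 3 Introducing the Risk Limit

Fix a level $\alpha\in(0,1)$ and a limit $\gamma>0$, and put $\tau=1-\alpha$. Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. Following Rockafellar and Uryasev [14, 15], the CVaR of $b$ under $P$ is
$$\rho_P(b)=\min_{c\in\mathbb R}\phi_P(b,c),\qquad \phi_P(b,c)=c+\tau^{-1}\mathbb E_P(\omega(b,x)-c)^+ .$$
It is convex in $b$. With $h(p)=\min\{p/\tau,1\}$, it has the standard representations [8]
$$\rho_P(b)=-M+\int_{-M}^Mh\big(P(\omega(b,x)>u)\big)\,du=\max_{0\le\chi\le1,\ \mathbb E_P\chi=\tau}\tau^{-1}\mathbb E_P[\chi(x)\,\omega(b,x)].\tag{1}$$
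The maximum is attained by a function of the form $\chi=\mathbf 1\{\omega>c\}+\theta\mathbf 1\{\omega=c\}$ with $\theta\in[0,1]$.

Let $W(P)=\max\{g_P(b):b\in\mathcal B,\ \rho_P(b)\le\gamma\}$.

**Definition 2 (regret and excess risk).**
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(W(P_{s_t})-g_{P_{s_t}}(b_t)\big),\qquad \mathrm{Exc}_T=\sum_{t=1}^T\big(\rho_{P_{s_t}}(b_t)-\gamma\big),$$
and $R_T=\max\{\mathrm{Reg}_T,\mathrm{Exc}_T,0\}$.

Count the current state as part of the past. Then a strategy is $\gamma$-bounded in the sense of [16] when $\limsup\mathrm{Exc}_T/T\le0$ almost surely. In a stationary and ergodic market, $T^{-1}\sum_tW(P_{s_t})$ tends to the benchmark growth rate of [16]. Thus $R_T$ measures how fast their guarantee takes effect. Using realized log-wealth in $\mathrm{Reg}_T$ would only add a martingale of size $O(\sqrt T)$.

Our lower bounds need a limit that can bind. For them we assume
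$$y_0:=1-e^{-\gamma}<\min\{LB,\ 2\alpha-1\}.\tag{2}$$
This holds for the values of $\alpha,\gamma,B,L$ in the experiments of [16].

**Remark.** Theorem 2 of [16] asserts that no $\gamma$-bounded strategy beats the benchmark. As stated this is not correct, and we do not use it. Assume (2), and let one stock move by $\pm B$. Let it fall with probability $\tau$ after a rise and with probability $1/2$ after a fall. The benchmark holds $y_0/B$ after a rise and cash after a fall. Holding slightly more after a rise increases growth and keeps the average CVaR below $\gamma$. So $\mathrm{Reg}_T$ and $\mathrm{Exc}_T$ can both be negative, and our lower bounds apply also to strategies that move risk between days.

Throughout, $C$, $J_0$ and $c$ (when it is not a threshold) denote positive constants that depend only on $n,B,L,\alpha,\gamma$ and, in upper bounds, on $\sigma$.

## 4 A Bound on Every Strategy

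**Theorem 1 (lower bound).** Assume (2) and $J=\min\{S,T/S\}\ge J_0$. For every strategy there is a stationary, ergodic, $B$-non-degenerate $S$-state market in which
$$\mathbb P\Big(R_T\ge c\sqrt{ST/\log\log J}\Big)\ge\tfrac13 .$$

The proof is in Appendix B. In state $s$ a stock falls with probability $\tau+\delta\xi_s$, where $\xi_s\in[-1,1]$ and $\delta$ is small. Its CVaR depends on $\xi_s$ through $\xi_s^-$. We show that the portfolios of a good strategy reveal $\sum_t\xi_{s_t}^-$. The next lemma shows that the market can hide this sum by choosing when to leave each state.

**Lemma 1 (hiding by stopping).** Let $K\ge K_0(\tau)$ be an integer, let $m\ge K^2$ be a power of two, and let $\delta=\sqrt{\tau(1-\tau)K/m}$. There are two experiments, $+$ and $-$, of the following form. A parameter $\xi\in[-1,1]$ is drawn from a prior. Independent Bernoulli$(\tau+\delta\xi)$ variables $Y_1,Y_2,\dots$ are then revealed up to a randomized stopping time $N\le m$, whose rule may depend on $\xi$. The experiments satisfy:

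1. $\mathbb E^+[N\xi^-]-\mathbb E^-[N\xi^-]\ge cm/K$.
2. The two laws of $(N,Y_1,\dots,Y_N)$ are within $2^{-2^K}$ in total variation, and they are identical if $m\le2^{2^K}$.

Matching $O(K)$ moments brings the two laws within $e^{-cK}$ of each other. We then use stopping to cancel the remaining discrepancy on $K$ successively finer time scales. Each scale gives up five matched moments and squares the error.

In Theorem 1 the state is an external signal. The same reduction, combined with the priors of [2] and no stopping, gives a bound in markets that consist of prices alone.

**Theorem 2 (Markov markets).** Assume (2), $n\ge2$, $S\ge J_0$ and $T\ge S\log^4S$. For every strategy there is a $(B/2)$-non-degenerate $S$-state market in which $(x_t)$ is a stationary ergodic Markov chain, $s_t$ is a known function of $x_{t-1}$, and
$$\mathbb P\Big(R_T\ge c\sqrt{ST/\log S}\Big)\ge\tfrac13.$$

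We match Theorem 1 in the next section.

## 5 CVaR-Audited Plug-in Strategy

The *CVaR-Audited Plug-in Strategy* (CAPS) is summarized in Algorithm 1. It maximizes an empirical Lagrangian with one multiplier shared by all states. The multiplier follows the drift-plus-penalty rule [13, 20]. It is driven by the empirical CVaR plus an *audit*, which estimates the error of the empirical CVaR. Set
$$m=T/S,\quad K=\lfloor\tfrac13\log\log J\rfloor,\quad H_i=2^{K^24^i}\ (1\le i\le K),\quad H=H_K,\quad \beta=K/\sqrt m .$$
Note that $H=J^{o(1)}$.

**Epochs.** Day $t$ is *active* if $s_t$ has occurred at least $H$ times before. Let $N$ be the largest power of two not exceeding that number of occurrences. The day then belongs to *epoch* $(s_t,N)$, and $\hat P_t$ is the empirical law of the first $N$ returns seen in state $s_t$. An epoch has at most $N$ days.

**Streams.** The multiplier will stay below $\bar\lambda=2M/\gamma+M+2\gamma$. Partition $\mathcal B\times[0,\bar\lambda]$ into at most $CK^{2n+2}$ cells of diameter at most $K^{-2}$. Pick a point $(b_\Gamma,\lambda_\Gamma)$ in each cell $\Gamma$. A *stream* consists of the days of one epoch on which $(b_t,\lambda_t)$ lies in one cell.

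**The audit.** Fix a stream with epoch $(s,N)$, empirical law $\hat P$ and cell $\Gamma$. Let $a=12C_1\sqrt{K/N}$, where $C_1$ is the constant in (T3) of Appendix A. For $u\in[-M,M]$ put
$$\hat p(u)=\hat P(\omega(b_\Gamma,x)>u),\qquad f_u(z)=\frac{h(\hat p(u)+az)-h(\hat p(u))}{a}.$$
Let $q_u(z)=\sum_{k=1}^Kq_{u,k}z^k$ be the best uniform approximation of degree $K$ to $f_u$ on $[-1,1]$, with its constant term dropped. If the return on the stream's $j$-th day is $x$, let
$$V_j(u)=\frac{\mathbf 1\{\omega(b_\Gamma,x)>u\}-\hat p(u)}{a}.$$

For each $i\le K$, cut the stream into consecutive blocks of length $\ell_i=N/H_i$. If $j$ lies in block number $k$, let $\bar V_i(j,u)$ be the average of $V(u)$ over block number $k-2$. The audit on the stream's $j$-th day is $0$ if $j\le2\ell_1$, and otherwise it is
$$e=a\int_{-M}^M\sum_{k=1}^Kq_{u,k}\,\bar V_1(j,u)\cdots\bar V_k(j,u)\,du.\tag{3}$$

> **Algorithm 1: CAPS**
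>
> Start with $\lambda_1=0$ and a backlog $D_\Gamma=0$ for every cell. For $t=1,\dots,T$:
>
> 1. Observe $s_t$. If the day is not active, hold cash, set $\lambda_{t+1}=\lambda_t$, and skip the other steps.
> 2. Play the maximizer $b_t$ of $g_{\hat P_t}-\lambda_t\rho_{\hat P_t}$ that has least Euclidean norm. Let $\Gamma$ be the cell of $(b_t,\lambda_t)$.
> 3. Observe $x_t$ and compute the audit $e_t$ of the current stream.
> 4. Let $\hat r_t$ be $D_\Gamma+e_t$ clipped to $[-\beta,\beta]$. Replace $D_\Gamma$ by $D_\Gamma+e_t-\hat r_t$.
> 5. Set $z_t=\rho_{\hat P_t}(b_t)+\hat r_t-\gamma$ and $\lambda_{t+1}=(\lambda_t+z_t/\sqrt T)^+$.

**Theorem 3 (optimality of CAPS).** Let $\alpha\in(0,1)$, $\gamma>0$, $\sigma>0$ and $J\ge J_0$. In every $\sigma$-non-degenerate $S$-state market, CAPS satisfies
$$\mathbb E R_T\le C\sqrt{ST/\log\log J}.$$
Hence, under (2) and for $\sigma\le B$, the minimax value of $\mathbb ER_T$ over these markets is $\Theta(\sqrt{ST/\log\log J})$. The order is the same over the stationary and ergodic ones.

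The proof is in Appendix C. For a given multiplier, the plug-in portfolio has only a second-order error in the Lagrangian, so the audit determines the rate. The audit estimates each power by a product of averages over rapidly shrinking windows. The market may see the noise in one factor and leave the state at a favorable moment. But that factor is replaced so soon that the market gains little, even after multiplication by all the slower factors.

## 6 Comparison with Related Constraints

Two further results locate the difficulty. Both are proved in Appendix D. First, the polynomial cost comes from the minimization over the threshold $c$.

**Proposition 4 (a fixed threshold).** Replace $\rho_P(b)$ by $\phi_P(b,0)=\tau^{-1}\mathbb E_P\,\omega(b,x)^+$ in the definitions of $W$ and $\mathrm{Exc}_T$. For $T\ge2S$, some strategy has $\mathbb ER_T\le C(\sqrt T+S\log(T/S))$ in every $\sigma$-non-degenerate $S$-state market.

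Second, CANN announces a threshold $c_t$ together with $b_t$, and its Lagrangian controls the surrogate $\phi_{P_{s_t}}(b_t,c_t)$. No guarantee obtained through this surrogate reaches the optimal order.

**Proposition 5 (announced thresholds).** Assume (2) and $J\ge J_0$. For every strategy that chooses $(b_t,c_t)$ before seeing $x_t$, there is a stationary, ergodic, $B$-non-degenerate $S$-state market in which
$$\max\Big\{\mathbb E\,\mathrm{Reg}_T,\ \mathbb E\sum_{t\le T}\big(\phi_{P_{s_t}}(b_t,c_t)-\gamma\big)\Big\}\ge c\sqrt{ST}.$$

## 7 Concluding Remarks

We found the best finite-sample form of the guarantee of [16] in non-degenerate markets with finitely many observed states. When there are many states, measuring one's own average conditional CVaR costs far more than learning the portfolios. The iterated logarithm marks exactly how much of this cost can be removed.

CAPS is a theoretical construction, since our $J_0$ is enormous. We did not optimize the dependence on $n$, $\alpha$, $\gamma$ or $\sigma$. The exact rate also remains open when the state is a known function of past prices. There Theorems 2 and 3 leave a gap of at most a factor $\sqrt{\log S}$, in the range where both apply.

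# Supplementary Material

## A Classical Tools

Here $\|\cdot\|_\infty$ is the supremum norm on $[-1,1]$, and $\mathsf U$ is the uniform law on $[-1,1]$.

**(T1)** (Jackson and Bernstein; see [5].) A 1-Lipschitz function on $[-1,1]$ is within $C/D$ of a polynomial of degree $D\ge1$. The function $|\xi|$ is at distance at least $c/D$ from all such polynomials. By duality (see [2]) and the identity $\xi^-=(|\xi|-\xi)/2$, there is a signed measure $\nu$ of total variation norm 1 that annihilates these polynomials and has $\int\xi^-d\nu\ge c/D$.

Put $\pi=(|\nu|+\mathsf U)/2$ and $u^0=\frac18\,d\nu/d\pi$. Then
$$\|u^0\|_\infty\le\tfrac14,\qquad \int\xi^ju^0\,d\pi=0\ \ (0\le j\le D),\qquad \int\xi^-u^0\,d\pi\ge c/D.\tag{4}$$

**(T2)** For a polynomial $q$ of degree at most $D$, the sum of the absolute values of the coefficients is at most $C3^D\|q\|_\infty$. It is also at most $C^{D+1}\|q\|_{L^2(\mathsf U)}$. These bounds follow by expanding $q$ in Chebyshev and Legendre polynomials, respectively.

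**(T3)** Let $d(P,Q)$ be the supremum of $|P(A)-Q(A)|$ over all intersections $A$ of two half-spaces, each open, closed or trivial. These sets form a VC class. By the chaining bound and the bounded differences inequality [6], there is $C_1=C_1(n)\ge1$ such that the empirical law $\hat P$ of $N$ independent draws from any $P$ satisfies
$$\|d(P,\hat P)\|_{L^p}\le C_1\sqrt{p/N}\qquad(p\ge1).$$

## B Proofs of the Lower Bounds

### B.1 Proof of Lemma 1

Let $Q_\xi$ be the law of $m$ independent Bernoulli$(\tau+\delta\xi)$ variables, and let $Q=Q_0$. With $\varepsilon_j=(Y_j-\tau)/\sqrt{\tau(1-\tau)}$, the likelihood ratio after $t$ observations is
$$\Lambda_t(\xi)=\prod_{j\le t}\big(1+\xi\sqrt{K/m}\,\varepsilon_j\big).$$

For large $K$ we have $|\log\Lambda_t(\xi)|\le\sqrt{K/m}\,|\sum_{j\le t}\varepsilon_j|+CK$. Under any $Q_{\xi'}$ the mean of $\varepsilon_j$ is at most $\sqrt{K/m}$ in absolute value. Hoeffding's maximal inequality therefore gives a constant $A=A(\tau)$ such that the events
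$$G_t=\{e^{-AK}\le\Lambda_j(\xi)\le e^{AK}\text{ for all }j\le t,\ |\xi|\le1\}$$
satisfy $Q_{\xi'}(G_m)\ge1-2e^{-K}$ for every $\xi'$.

**Step 1: moments drift slowly.** For $t'\le t$, expand $\Lambda_t/\Lambda_{t'}=\sum_jE_j\xi^j$, and let $\mathcal R^r_{t',t}=\sum_{j>r}|E_j|$. Under $Q$ the products of distinct $\varepsilon$'s are orthonormal, so $\mathbb E_QE_j^2=(K/m)^j\binom{t-t'}j$. Hence
$$\mathbb E_Q\mathcal R^r_{t',t}\le\sum_{j>r}\frac{(K(t-t')/m)^{j/2}}{\sqrt{j!}},\qquad\text{and }\ \mathcal R^r_{t',t}=0\ \text{ if }t-t'\le r.\tag{5}$$

Suppose that $\|u\|_\infty\le1$ and that $u$ is orthogonal in $L^2(\Lambda_{t'}\pi)$ to all polynomials of degree at most $k+r$. Then, on $G_{t'}$,
$$\Big|\int\xi^ju\,\Lambda_t\,d\pi\Big|\le e^{AK}\mathcal R^r_{t',t}\qquad(0\le j\le k).\tag{6}$$

Let $\Pi_{t,k}$ be the orthogonal projection of $L^2(\Lambda_t\pi)$ onto the polynomials of degree at most $k$. Let $q=\Pi_{t,k}u$, and let $\Sigma$ be the sum of the absolute values of its coefficients. On $G_t$, (T2) and (6) give
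$$e^{-AK}C^{-k-1}\Sigma^2\le\int q^2\Lambda_t\,d\pi=\int qu\,\Lambda_t\,d\pi\le\Sigma\,e^{AK}\mathcal R^r_{t',t}.$$
So there is $A_1=A_1(\tau)$ such that, for $k\le5K$ and on $G_t$,
$$\|\Pi_{t,k}u\|_\infty\le e^{A_1K}\mathcal R^r_{t',t}.\tag{7}$$

**Step 2: the cascade.** Let $\Delta=2^{-A_2K}$ and $D=A_3K$, where the integers $A_2,A_3$ are chosen below. Take $\pi$ and $u^0$ from (4). For $1\le i\le K$ set
$$\Delta_i=\Delta^{2^{i-1}},\qquad \ell_i=\max\{1,m\Delta_i\},\qquad k_i=5(K+1-i).$$
The $\ell_i$ are powers of two, $\ell_{i+1}$ divides $\ell_i$, and $m/\ell_i\le1/\Delta_i$. If $K\Delta\le1/4$, then (5) gives
$$\mathbb E_Q\mathcal R^5_{t',t}\le2(K\Delta_i)^3\qquad\text{whenever }t-t'\le\ell_i.\tag{8}$$
(If $\ell_i=1$, the left side is zero.)

For $0\le t<m$ let $t_i=\ell_i\lfloor t/\ell_i\rfloor$, and define
$$u^0_t=u^0,\qquad q^i_t=\Pi_{t_i,k_i}u^{i-1}_t,\qquad u^i_t=u^{i-1}_t-q^i_t,\qquad u_t=u^K_t .$$
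The functions $q^i_t$ and $u^i_t$ depend only on $t_i$ and $Y_1,\dots,Y_{t_i}$. The function $u^i_t$ is orthogonal in $L^2(\Lambda_{t_i}\pi)$ to the polynomials of degree at most $k_i$. Since $D\ge5K$, all corrections vanish at $t=0$, and $u_0=u^0$.

Let $v_t=\sum_i\sum_{j\le t,\ \ell_i\mid j}\|q^i_j\|_\infty$. Each correction is introduced once and withdrawn at most once, so
$$\|u_t-u^0\|_\infty\le v_t,\qquad \sum_{j=1}^t\|u_j-u_{j-1}\|_\infty\le2v_t .\tag{9}$$

To bound $v_t$, put
$$\bar v=e^{A_1K}\Big(\sum_{t<m,\ \ell_1\mid t}\mathcal R^{D-5K}_{0,t}+\sum_{i=2}^K\ \sum_{t<m,\ \ell_i\mid t}\mathcal R^5_{t_{i-1},t}\Big).$$
On $G_m\cap\{\bar v\le1/4\}$, each $\|q^i_t\|_\infty$ is at most the corresponding term of $\bar v$. This follows by induction on $i$: the claim for the earlier levels gives $\|u^{i-1}_t\|_\infty\le1/2$, so (7) applies. On this event, therefore, $v_{m-1}\le\bar v$.

For $j\ge11K$ we have $K^{j/2}/\sqrt{j!}\le(eK/j)^{j/2}\le2^{-j}$. If $A_3\ge16$, then (5), (8) and $\Delta_i=\Delta_{i-1}^2$ give
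$$\mathbb E_Q\bar v\le e^{A_1K}\Big(\Delta^{-1}2^{-(A_3-5)K}+\sum_{i\ge2}2K^3\Delta_{i-1}\Big)\le e^{A_1K}\Big(2^{(A_2+5-A_3)K}+4K^3\Delta\Big).$$
Choose $A_2$, and then $A_3$, so large that this is at most $e^{-(A+2)K}$ and that $4K^3e^{AK}\Delta\le1$.

On $G_m$ we have $dQ_\xi/dQ\le e^{AK}$. Markov's inequality now yields
$$Q_\xi\big(G_m\cap\{v_{m-1}\le e^{-K}\}\big)\ge1-3e^{-K}\qquad\text{for every }\xi.\tag{10}$$

**Step 3: the stopping rules.** Write $\ell=\ell_K$. For multiples $t<m$ of $\ell$, let $I_t$ be the indicator of $G_t\cap\{v_t\le e^{-K}\}$, and put
$$a^\pm_t(\xi)=I_t\Big(1\pm u_t(\xi)-\sum_{j=1}^t\|u_j-u_{j-1}\|_\infty\Big),\qquad a^\pm_m=0 .$$
This sequence is adapted, nonincreasing in $t$, and nonnegative by (9). It starts at $a_0^\pm=1\pm u^0$.

In experiment $\pm$, draw $\xi$ from the probability measure $(1\pm u^0)\pi$, and draw an independent $\zeta$ uniformly from $(0,1)$. Let $N$ be the first multiple $t$ of $\ell$ with $a^\pm_t(\xi)\le\zeta a^\pm_0(\xi)$. For multiples $t$ of $\ell$, we then have
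$$\mathbb P^\pm(d\xi,\ Y_1^t=y,\ N>t)=Q(y)\,\Lambda_t(\xi)\,a^\pm_t(\xi)\,\pi(d\xi).$$

By (9) and (10), $|\mathbb E_{Q_\xi}a^\pm_t(\xi)-a_0^\pm(\xi)|\le7e^{-K}$ for $t<m$. Summing over $t$ and using (4),
$$\mathbb E^+[N\xi^-]-\mathbb E^-[N\xi^-]\ge m\Big(2\int\xi^-u^0\,d\pi-14e^{-K}\Big)\ge cm/K .$$
This proves part 1.

For part 2, observe that
$$\mathbb P^\pm(N=t,\ Y_1^t=y)=Q(y)\int\Lambda_t\,(a^\pm_{t-\ell}-a^\pm_t)\,d\pi .$$
The term with $a_t^\pm$ is the same for both signs, because $\int u_t\Lambda_t\,d\pi=0$ for multiples $t<m$ of $\ell$. The two probabilities therefore differ by $2Q(y)I_{t-\ell}\int u_{t-\ell}\Lambda_t\,d\pi$. Apply (6) with $k=0$ and $r=5$, and then (8). The total variation distance is at most
$$e^{AK}\sum_{\ell\mid t}\mathbb E_Q\mathcal R^5_{t-\ell,t}\le2K^3e^{AK}\Delta_K^2\le\Delta_K\le2^{-2^K}.$$
If $m\le2^{2^K}$, then $\ell=1$ and every remainder in this sum vanishes. ∎

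### B.2 From portfolios to a test

Call a market *binomial* if it has the following form. In state $s$, stock 1 returns $-B$ with probability $\tau+\delta\xi_s$ and $B$ otherwise, where $|\xi_s|\le1$. The other stocks have symmetric returns, independent of each other and of stock 1.

By Jensen's inequality, setting the other positions to zero can only increase $g$ and decrease $\phi(\cdot,c)$ and $\rho$. So it suffices to treat strategies that hold only stock 1. Let $y\in[-LB,LB]$ be $B$ times the position, and let $k(y)=\log\frac{1+y}{1-y}$.

We index laws by the probability $p=\tau+\delta\xi$ of a fall. By (2), $\tau<1/2$. For small $\delta$, therefore,
$$g_p(y)=g_\tau(y)-\delta\xi\,k(y),\qquad \rho_p(y)=\rho_\tau(y)-\tau^{-1}\delta\xi^-k(y^+),\qquad \rho_\tau(y)=-\log(1-|y|).\tag{11}$$

We have $\rho_\tau(y_0)=\gamma$, and $\lambda_0=g_\tau'(y_0)/\rho_\tau'(y_0)$ is positive by (2). Let $F_p=g_p-\lambda_0(\rho_p-\gamma)$. The function $F_\tau$ is strongly concave, is smooth near $y_0$, and is maximal at $y_0$. By (11), $F_p-F_\tau$ is $C\delta$-Lipschitz. Also, some $y_p\in[y_0,y_0+C\delta]$ has $\rho_p(y_p)=\gamma$, so that $W(p)\ge F_p(y_p)$. These facts give
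$$W(p)\ge F_p(y_0)-C\delta^2,\qquad F_p(y)\le F_p(y_0)-c(y-y_0)^2+C\delta^2.\tag{12}$$

Summing over days,
$$\mathrm{Reg}_T+\lambda_0\mathrm{Exc}_T\ge c\sum_t(y_t-y_0)^2-CT\delta^2 .$$
Hence both $\sum_t(y_t-y_0)^2$ and $|\mathrm{Exc}_T|$ are at most $C(R_T+T\delta^2)$.

Let $\kappa=k(y_0)/\tau$, and define
$$Z=\sum_{t\le T}\xi^-_{s_t},\qquad \hat Z=\frac1{\kappa\delta}\sum_{t\le T}(\rho_\tau(y_t)-\gamma).$$
The statistic $\hat Z$ depends only on the portfolios. By (11), $\kappa\delta(\hat Z-Z)$ differs from $\mathrm{Exc}_T$ by at most
$$C\sum_t\delta|y_t-y_0|\le C\sum_t\big((y_t-y_0)^2+\delta^2\big).$$
Thus
$$|\hat Z-Z|\le C(R_T/\delta+T\delta).\tag{13}$$

**Lemma 2.** Consider two mixtures of binomial markets whose observations on days $1,\dots,T$ are within $1/9$ in total variation. Suppose that there are numbers $z_+-z_-\ge c_2T/K$ with $\mathbb P^\pm(|Z-z_\pm|>c_2T/4K)\le1/9$. If $\delta K$ is smaller than a constant depending on $c_2$, then for every strategy some market in one of the mixtures has $\mathbb P(R_T\ge c\,\delta T/K)\ge1/3$.

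*Proof.* Guess the sign whose $z_\pm$ is closer to $\hat Z$. By (13), for small $c$ the guess is correct whenever $R_T<c\delta T/K$ and $|Z-z_\pm|\le c_2T/4K$. The two error probabilities of any test sum to at least $8/9$. So the two probabilities of $\{R_T\ge c\delta T/K\}$ sum to at least $2/3$. One of them is at least $1/3$, and the same holds for some component of that mixture. ∎

### B.3 Proof of Theorem 1

Let $m$ be the power of two in $(2T/S,4T/S]$, let $K=\lceil\log_2\log_2J^2\rceil$, and take $\delta$ from Lemma 1. Fix a sign and parameters $\xi_1,\dots,\xi_{S-1}$, and put $\xi_S=0$.

Cut time into slots of $m$ days, labelled cyclically by $1,\dots,S-1$. In a slot with label $j$, run the experiment of Lemma 1 with parameter $\xi_j$, where $Y=1$ means that stock 1 falls. The state is $j$ on the first $N$ days of the slot and $S$ on the remaining days. Different slots are independent, and the other stocks are fair $\pm B$ coins. Finally, shift time by a phase that is uniform over one cycle.

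This is a binomial $S$-state market, because each state is decided before that day's return is drawn. It has $\mathbb E xx^\top=B^2I$. It is stationary and ergodic, being a uniformly shifted concatenation of i.i.d. cycles of fixed length.

Form two mixtures by drawing the $\xi_j$ independently from the priors of Lemma 1. Since $(S-2)m\ge T$, days $1,\dots,T$ meet each label in at most one slot. Given the phase, these slots are therefore independent copies of the experiment, padded with days whose law does not depend on the sign. If $J=T/S$, then $m\le2^{2^K}$ and the two laws of the observations coincide. If $J=S$, they are within $S2^{-2^K}\le1/S$.

Let $z_\pm=(T/m)\mathbb E^\pm[N\xi^-]$, so that $z_+-z_-\ge c_2T/K$. At most two slots are incomplete, and each slot contributes at most $m$ to $Z$. Hence
$$\mathbb E^\pm(Z-z_\pm)^2\le(S+4)m^2\le32T^2/S.$$

As $J\to\infty$, both $K^2/S$ and $\delta K$ tend to zero. By Chebyshev's inequality, Lemma 2 applies. It gives the theorem, because $\delta T/K\ge c\sqrt{ST/K}$. ∎

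### B.4 Proof of Theorem 2

Take distinct numbers $B_1,\dots,B_S\in[B/2,B]$. Let stock 2 be uniform on $\{\pm B_j\}$, independently each day, and let $s_{t+1}=j$ when its return on day $t$ is $\pm B_j$. Let stock 1 be binomial, and let any further stocks be fair $\pm B$ coins. Then $(x_t)$ is a finite Markov chain with positive transition probabilities, and the states are i.i.d. and uniform.

Keep $m$ as in B.3. Put $K=\lceil\log S\rceil$, $\delta=\sqrt{\tau(1-\tau)K/m}$ and $D=11K$. Draw $\xi_1,\dots,\xi_S$ independently from $(1\pm u^0)\pi$, with $\pi,u^0$ as in (4).

By Chernoff's bound, every state occurs at most $m$ times, except with probability $Se^{-T/3S}=o(1)$. Condition on such a state sequence. For a state that occurs $t$ times, (4) and (5) show that the two laws of its returns are within
$$\mathbb E_Q\Big|\int u^0\Lambda_t\,d\pi\Big|\le\mathbb E_Q\mathcal R^D_{0,t}\le2^{-D}\le S^{-2}.$$

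Moreover, $Z$ has conditional mean $z_\pm=T\int\xi^-(1\pm u^0)\,d\pi$ and conditional variance at most $mT\le4T^2/S$. By (4), $z_+-z_-\ge c_2T/K$. Finally, $\delta K\le C/\sqrt{\log S}$. Lemma 2 applies and gives the claim. ∎

## C Proof of Theorem 3

Sums over $t$ run over active days. Put
$$d_t=d(P_{s_t},\hat P_t),\qquad r_t=\rho_{P_{s_t}}(b_t)-\rho_{\hat P_t}(b_t).$$

For the analysis, extend the data after day $T$ by independent draws. First extend the sample of each state, so that all epochs $(s,N)$ with $N\le T$ have an empirical law. Then extend each stream of epoch $(s,N)$ to length $N$.

The state and the stream of a day are decided before its return is drawn. By optional skipping [7], the returns of state $s$ are i.i.d. with law $P_s$. Likewise, given the empirical law of an epoch, the returns of each of its streams are i.i.d. with law $P_s$. An epoch is *reached* if it contains one of the first $T$ days.

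### C.1 Two lemmas

**Lemma 3 (stability).** For all laws $P,Q$ on $[-B,B]^n$, the functions $g_P-g_Q$ and $\rho_P-\rho_Q$ vanish at $0$ and are $Cd(P,Q)$-Lipschitz on $\mathcal B$. If $\mathbb E_Pxx^\top\succeq\sigma^2I$, $\lambda\ge0$ and $\hat b$ maximizes $g_Q-\lambda\rho_Q$, then $\hat b$ maximizes $g_P-\lambda\rho_P$ to within $C(1+\lambda)^2d(P,Q)^2$.

*Proof.* Write $d=d(P,Q)$. The derivative $\partial_i\omega=-x_i/(1+\langle b,x\rangle)$ is bounded. Within the cube, the superlevel sets of $\omega$ and of $\partial_i\omega$ are half-spaces. Integrating over levels gives
$$|(\mathbb E_P-\mathbb E_Q)[\chi\,\partial_i\omega]|\le Cd$$
whenever $\chi$ is a convex combination of indicators of half-spaces. Taking $\chi=1$ settles $g$.

The functions $\rho_P$ and $\rho_Q$ are Lipschitz, so it suffices to compare their gradients at an interior point $b$ where both exist. Let $\chi_P,\chi_Q$ be maximizers in (1) at $b$, of the form given there. The function $\tau^{-1}\mathbb E_P[\chi_P\,\omega(\cdot,x)]$ touches $\rho_P$ from below at $b$, so it has the same gradient. The same holds for $Q$. Thus
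$$\tau\,\partial_i(\rho_P-\rho_Q)=\mathbb E_P[(\chi_P-\chi_Q)\partial_i\omega]+(\mathbb E_P-\mathbb E_Q)[\chi_Q\partial_i\omega].$$
The second term is at most $Cd$ in absolute value. The function $\chi_P-\chi_Q$ has constant sign, so the first term is bounded by
$$C|\mathbb E_P(\chi_P-\chi_Q)|=C|(\mathbb E_Q-\mathbb E_P)\chi_Q|\le Cd.$$

For the last claim, $F=g_P-\lambda\rho_P$ is $(\sigma^2/4)$-strongly concave. If $b^*$ is its maximizer, then
$$\tfrac{\sigma^2}8\|b^*-\hat b\|^2\le F(b^*)-F(\hat b)\le C(1+\lambda)\,d\,\|b^*-\hat b\|.$$
Eliminating $\|b^*-\hat b\|$ finishes the proof. ∎

**Lemma 4 (summing over epochs).** Let $m\ge2$, and let $w_{s,N}\ge0$ be random variables with $\|w_{s,N}\|_{L^4}\le1$. Then
$$\mathbb E\sum_{(s,N)\text{ reached}}w_{s,N}N^\nu\le\begin{cases}CSm^\nu,&\nu\in\{1/4,1/2\},\\ CS\log m,&\nu=0.\end{cases}$$

*Proof.* For a given $N$, at most $\min\{S,T/N\}$ epochs are reached. By Hölder's inequality, their $w$'s have expected sum at most
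$$\min\{S,T/N\}^{3/4}S^{1/4}=S\min\{1,(m/N)^{3/4}\}.$$
Multiply by $N^\nu$ and sum over powers of two. ∎

Since $|r_t|\le Cd_t$ and $d_t\le1$, (T3) and Lemma 4 give
$$\mathbb E\sum_td_t\le C\sqrt{ST},\qquad \mathbb E\sum_t\big(d_t^2+|r_t|^{3/2}\big)\le CSm^{1/4}.\tag{14}$$

### C.2 Accuracy of the audit

Write $t\in\Gamma$ when $(b_t,\lambda_t)\in\Gamma$. Let
$$\Psi_\Gamma=\max_{t'\le T}\Big|\sum_{t\le t',\ t\in\Gamma}(e_t-r_t)\Big|.$$

**Lemma 5.** $\mathbb E\sum_\Gamma\Psi_\Gamma\le C\sqrt{ST/K}$.

*Proof.* Consider a stream with epoch $(s,N)$ and cell $\Gamma$. Let $d=d(P_s,\hat P)$, and let
$$\xi(u)=\frac{P_s(\omega(b_\Gamma,x)>u)-\hat p(u)}a .$$
Then $|\xi|\le d/a$. Given $\hat P$, the $V_j$ are i.i.d. with mean $\xi$, and $|V_j-\xi|\le1/a\le\sqrt N$. By (T3), $\|d/a\|_{L^{4K}}\le1/6$. Hence
$$\|(3d/a)^K\|_{L^4}\le2^{-K},\qquad\|(1+d/a)^K\|_{L^4}\le2^K.\tag{15}$$

**Step 1: approximation.** By (1),
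$$\rho_{P_s}(b_\Gamma)-\rho_{\hat P}(b_\Gamma)=a\int f_u(\xi(u))\,du .$$
On the days of the stream put $\tilde r_t=\tilde r=a\int q_u(\xi(u))\,du$.

The function $f_u$ is $\tau^{-1}$-Lipschitz on $\mathbb R$ and vanishes at $0$. So (T1) and (T2) give $\sum_k|q_{u,k}|\le C3^K$ and
$$|f_u(z)-q_u(z)|\le C/K+C(3|z|)^K\qquad(z\in\mathbb R).$$
Together with Lemma 3, this yields
$$|r_t-\tilde r_t|\le CdK^{-2}+Ca\big(K^{-1}+(3d/a)^K\big).$$
The right side depends only on the epoch, and its $L^4$ norm is at most $C/\sqrt{KN}$. Lemma 4 gives
$$\mathbb E\sum_t|r_t-\tilde r_t|\le C\sqrt{ST/K}.$$

There are at most $CK^{2n+2}$ cells. It therefore suffices to prove, for each cell,
$$\mathbb E\max_{t'\le T}\Big|\sum_{t\le t',\ t\in\Gamma}(e_t-\tilde r_t)\Big|\le Ce^{-K}\sqrt{ST}.\tag{16}$$

**Step 2: decomposition within a stream.** We suppress $u$. Let $U_i(j)=\prod_{l<i}\bar V_l(j)$ for $j>2\ell_1$, and let $U_i(j)=0$ otherwise. Let $w_i=\sum_{k\ge i}q_{u,k}\xi^{k-i}$, so that $|w_i|\le C3^K(1+d/a)^{K-i}$. Telescoping the products in (3) gives, on the stream's $j$-th day,
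$$e-\tilde r=a\int\sum_{i=1}^Kw_i\,U_i(j)\,(\bar V_i(j)-\xi)\,du-\tilde r\,\mathbf 1\{j\le2\ell_1\}.\tag{17}$$

The average $\bar V_l(j)$ uses only indices strictly between $j-3\ell_l$ and $j-\ell_l$. Also $\ell_{l+1}$ divides $\ell_l$, and $\ell_l\ge3\ell_{l+1}$. This has three consequences:

- The factors of $U_i(j)$ are independent given $\hat P$.
- $U_i$ is constant on the blocks of length $\ell_i$.
- $U_i(j+2\ell_i)$ is determined by $V_1,\dots,V_{j-1}$.

Hence $\eta^i_j=U_i(j+2\ell_i)(V_j-\xi)$ is a martingale difference sequence. The sum of $U_i(j)(\bar V_i(j)-\xi)$ over block number $k$ equals the sum of $\eta^i_j$ over block number $k-2$, and its terms are all equal. So at any time, the partial sums of these two sequences differ by at most $3\eta^i_*$. Here $\eta^i_*$ is the largest absolute sum of $\eta^i$ over an initial segment of one of the $H_i$ blocks.

By (17), each partial sum of $e-\tilde r$ along the stream therefore equals the corresponding partial sum of
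$$\mu_j=a\int\sum_iw_i\eta^i_j\,du,$$
up to an error of at most
$$\mathcal E=3a\int\sum_i|w_i|\,\eta_*^i\,du+2\ell_1|\tilde r| .$$

**Step 3: size of the two parts.** First condition on $\hat P$. By Hoeffding's inequality, $\|\bar V_l(j)\|_{L^4}\le C(1+d/a)\sqrt{H_l}$. Since $\prod_{l<i}H_l\le H_i^{1/3}$,
$$\|U_i(j)\|_{L^4}\le C^K(1+d/a)^{i-1}H_i^{1/6}.$$

Within one block, the coefficient $U_i(j+2\ell_i)$ is fixed before the block starts. By Doob's inequality, the maximal partial sum of $V_j-\xi$ in the block has $L^4$ norm at most $C\sqrt{\ell_iN}=CNH_i^{-1/2}$. Taking the maximum over $H_i$ blocks costs a factor $H_i^{1/4}$. Thus
$$\|\eta^i_*\|_{L^4}\le C^K(1+d/a)^{i-1}NH_i^{-1/12}.$$

Now remove the conditioning with (15), and use Minkowski's inequality for the integral and the sum. Using $a|V_j-\xi|\le1$ and $|\tilde r|\le C3^Ka(1+d/a)^K$, we obtain, for large $J$,
$$\|\mathcal E\|_{L^4}\le C^K2^{-K^2/3}\sqrt N\le e^{-K}\sqrt N,\qquad \|\mu_j\|_{L^4}\le C^KH^{1/6}.$$

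**Step 4: summing the streams of a cell.** Each epoch has one stream in the cell $\Gamma$. By Lemma 4, the errors $\mathcal E$ of the reached epochs have expected sum at most $Ce^{-K}\sqrt{ST}$.

The terms $\mu_j$ of all these streams, taken in calendar order, are martingale differences. Indeed, on each day the stream and all the coefficients of $V_j-\xi$ are fixed before the return is drawn.

Let $v_{s,N}=N^{-1}\sum_{j\le N}\mu_j^2$, so that $\|v_{s,N}\|_{L^2}\le C^KH^{1/3}$. At most $T/N$ epochs of size $N$ are reached. By the Cauchy–Schwarz inequality, the expected quadratic variation is at most
$$\sum_{N\le T}N\sqrt{T/N}\,\sqrt S\;C^KH^{1/3}\le C^KH^{1/3}\,T\sqrt S,$$
where $N$ runs over powers of two.

By Doob's inequality, the martingale has expected maximum at most $C^KH^{1/6}S^{-1/4}\sqrt{ST}$. Since $C^KH=J^{o(1)}$ and $S\ge J$, this is at most $e^{-K}\sqrt{ST}$. This proves (16). ∎

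### C.3 Completing the proof

**The multiplier.** For large $J$ we have $\beta\le\gamma/2$, so $|z_t|\le M+2\gamma$. Comparing $b_t$ with cash gives $\lambda_t\rho_{\hat P_t}(b_t)\le M$. So $z_t\le0$ whenever $\lambda_t\ge2M/\gamma$, and $\lambda_t\le\bar\lambda$ at all times.

The update implies
$$\lambda_{t+1}\ge\lambda_t+z_t/\sqrt T,\qquad\lambda_{t+1}^2\le\lambda_t^2+2\lambda_tz_t/\sqrt T+z_t^2/T .$$
Summing these gives
$$\sum_tz_t\le C\sqrt T,\qquad\sum_t\lambda_tz_t\ge-C\sqrt T.\tag{18}$$

We have $\rho_{P_{s_t}}(b_t)-\gamma=z_t+r_t-\hat r_t$. By weak duality and Lemma 3,
$$W(P_{s_t})-g_{P_{s_t}}(b_t)\le-\lambda_t\big(\rho_{P_{s_t}}(b_t)-\gamma\big)+Cd_t^2.\tag{19}$$

There are at most $SH$ inactive days. Combining (18) and (19), and replacing $\lambda_t$ by $\lambda_\Gamma$ in $\sum_t\lambda_t(r_t-\hat r_t)$, we get
$$R_T\le C\Big(\sqrt T+SH+\sum_td_t^2+K^{-2}\sum_t(|r_t|+\beta)+\sum_\Gamma\Big|\sum_{t\in\Gamma}(r_t-\hat r_t)\Big|\Big).$$
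Recall that $\sqrt{ST}=S\sqrt m$ and $\beta T=K\sqrt{ST}$. By (14), each of the first four terms has expectation at most $C\sqrt{ST/K}$.

**The backlog.** The final backlog of a cell is $D_\Gamma=\sum_{t\in\Gamma}(e_t-\hat r_t)$. Suppose it is positive, and consider the last time at which it was nonpositive. On every later day of the cell, $\hat r_t=\beta$. So $D_\Gamma$ is at most the sum of $e_t-\beta$ over these days. The negative case is symmetric, and hence
$$|D_\Gamma|\le2\Psi_\Gamma+\sum_{t\in\Gamma}(|r_t|-\beta)^+ .$$

Since $(|r|-\beta)^+\le|r|^{3/2}\beta^{-1/2}$, it follows that
$$\sum_\Gamma\Big|\sum_{t\in\Gamma}(r_t-\hat r_t)\Big|\le3\sum_\Gamma\Psi_\Gamma+\beta^{-1/2}\sum_t|r_t|^{3/2}.$$
By Lemma 5 and (14), the right side has expectation at most $C\sqrt{ST/K}$. As $K\ge c\log\log J$, the theorem follows. ∎

## D Proofs for Section 6

**Proof of Proposition 4.** Call a day active if its state has occurred before, and use the same doubling epochs. Hold cash on inactive days and whenever $\lambda_t\ge M/\gamma$. Otherwise maximize $g_{\hat P_t}-\lambda_t\phi_{\hat P_t}(\cdot,0)$. On active days, update the multiplier as in Algorithm 1, but with the observed quantity $z_t=\tau^{-1}\omega(b_t,x_t)^+-\gamma$.

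Cash gives $z_t=-\gamma$, so the multiplier stays bounded and (18) holds. Lemma 3 holds for $\phi(\cdot,0)$, with $\chi_P=\chi_Q=\mathbf 1\{\omega>0\}$. This gives (19), with $\phi(\cdot,0)$ in place of $\rho$, when $\lambda_t<M/\gamma$. When $\lambda_t\ge M/\gamma$, (19) holds because $W\le M\le\lambda_t\gamma$.

The differences $z_t-(\phi_{P_{s_t}}(b_t,0)-\gamma)$ are bounded martingale differences, and they remain so after multiplication by $\lambda_t$. Thus
$$\mathbb ER_T\le C\Big(\sqrt T+S+\mathbb E\sum_td_t^2\Big).$$
By (T3) and Lemma 4 with $\nu=0$, the last expectation is at most $CS\log m$. ∎

**Proof of Proposition 5.** Use the markets of B.3 without stopping, so that $N=m$. Let the $\xi_j$ be independent fair signs, and let $\delta=c_3/\sqrt m$.

Let $\bar\xi_t$ be the conditional mean of $\xi_{s_t}$ given the phase and the investor's information on day $t$. It is based on at most $m$ returns of that state. So $\mathbb E|\bar\xi_t|$ is at most the total variation distance between $m$ draws from Bernoulli$(\tau+\delta)$ and $m$ draws from Bernoulli$(\tau-\delta)$. By Pinsker's inequality this is at most $1/2$ for small $c_3$. Since $\mathbb E\bar\xi_t=0$, we get $\mathbb E\bar\xi_t^-\le1/4$, whereas $\mathbb E\xi^-_{s_t}=1/2$.

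Put $p=\tau+\delta\xi_{s_t}$ and $\bar p=\tau+\delta\bar\xi_t$. Both $g_p$ and $\phi_p$ are affine in $p$, and $\phi_{\bar p}\ge\rho_{\bar p}$. So (12) gives
$$\mathbb E\big[W(p)-g_p(y_t)+\lambda_0(\phi_p(y_t,c_t)-\gamma)\big]\ge\mathbb E\big[F_p(y_0)-F_{\bar p}(y_0)\big]-C\delta^2 .$$
By (11), the right side equals
$$\lambda_0\kappa\delta\,\big(\mathbb E\xi_{s_t}^--\mathbb E\bar\xi_t^-\big)-C\delta^2,$$
which is at least $c\delta$ for large $m$.

Sum over $t$, and fix signs $\xi_j$ for which the sum is at least its average. Since $T\delta\ge c\sqrt{ST}$, the claim follows. ∎
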